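\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pa}{\mathrm{Pa}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Short Consistency Proof for the Bayesian Approach\\ to Linear Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained consistency proof for the algorithm of Hwang, Lee, Oh and Park, which learns a linear Bayesian network from spike-and-slab estimates of inverse covariance matrices. Their theorem cannot be proved as printed: a Gaussian chain on three nodes meets all of its hypotheses and is recovered with probability tending to zero. We correct the condition on the prior and state the model assumptions in the form that the original argument uses. For the same algorithm, we then obtain the claimed sample sizes, $n=\Omega(d_M^2\log p)$ for sub-Gaussian errors and $n=\Omega(d_M^2p^{2/m})$ for errors with bounded $4m$-th moments. Here $p$ counts the nodes and $d_M$ is the largest degree in the moralized graph. The proof rests on one fixed point and one inequality in a real variable. It needs neither convexity of the objective nor any earlier result about the estimator.
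\end{abstract}

\section{Introduction}

A linear Bayesian network (BN) expresses each variable as a linear function of its parents in a directed acyclic graph (DAG), plus an independent error. Under suitable conditions on the error variances, the graph can be learned from observational data. This has been done by maximizing a likelihood \citep{peters}, by estimating inverse covariance matrices \citep{lohb,ghoshal}, and by node-wise regression \citep{chen}.

\citet{hwang} give a Bayesian algorithm of the second kind, based on the BAGUS estimator of \citet{gan}. Their main theorem asserts exact recovery from $\Omega(d_M^2\log p)$ or $\Omega(d_M^2p^{2/m})$ samples, according to the tails of the errors, with no incoherence condition. The central step of their proof is delegated, with altered parameters, to the supplement of \citet{gan}.

The aim of this paper is a simpler proof that contains all of the work. We find one sparse stationary point of the BAGUS objective. At any other point, the excess of the objective is at least a sum with one term per matrix entry, and calculus in one variable shows that this sum is positive. Uniqueness, exact support and entrywise accuracy of the estimator follow together.

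What we prove is a corrected theorem, because the printed one is false (Proposition~\ref{prop:false}). The algorithm and the rates are unchanged. The condition on the prior is replaced, and the model assumptions are stated as the original argument uses them, which differs in places from their literal wording. Section~\ref{sec:statement} lists the differences.

Section~\ref{sec:back} fixes notation and reviews earlier work, and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:theory} states the theorem and shows how to meet its conditions. Section~\ref{sec:comp} compares it with existing results, and Section~\ref{sec:sum} concludes. The proofs are in the appendices.

\section{Background}\label{sec:back}

For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute entry, $|||\cdot|||_\infty$ the largest absolute row sum, $\|\cdot\|_2$ the spectral norm and $\|\cdot\|_F$ the Frobenius norm.

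\subsection{Linear Bayesian Networks}

Let $G$ be a DAG on $V=\{1,\dots,p\}$. A linear BN on $G$ is a random vector satisfying
\[
X_j=\sum_{k\in\pa(j)}\beta_{kj}X_k+\epsilon_j,\qquad j\in V,
\]
where the weights $\beta_{kj}$ are non-zero and the errors are independent with mean $0$ and variances $\sigma_j^2>0$. Let $\Sigma$ be its covariance matrix, $\Sigma_{\max}=\max_j\Sigma_{jj}$ and $M_\Sigma=|||\Sigma|||_\infty$, so that $\Sigma_{\max}\le\|\Sigma\|_2\le M_\Sigma$. From $n$ independent copies of $X$ we form $\widehat\Sigma=n^{-1}\sum_iX^{(i)}X^{(i)\top}$. As in \citet{hwang}, two tail conditions are considered.
\begin{itemize}
\item Sub-Gaussian: $\E e^{tX_j}\le\exp(s_{\max}^2\Sigma_{jj}t^2/2)$ for all $j\in V$ and $t\in\mathbb R$.
\item $4m$-th bounded moment: $\E X_j^{4m}\le K_{\max}\Sigma_{jj}^{2m}$ for all $j\in V$, where $m$ is a positive integer.
\end{itemize}

The moralized graph joins two nodes if they are adjacent in $G$ or share a child. Its maximum degree is $d_M$. A set $A\subseteq V$ is \emph{ancestral} if it contains the parents of its members, and $j\in A$ is \emph{terminal} in $A$ if it has no child in $A$. Write $\Omega^A=(\Sigma_{AA})^{-1}$. If $A$ is ancestral and $u_l=e_l-\sum_{k\in\pa(l)}\beta_{kl}e_k$, then $u_l^\top X_A=\epsilon_l$ for $l\in A$, and so
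\begin{equation}\label{eq:omega}
\Omega^A=\sum_{l\in A}\sigma_l^{-2}u_lu_l^\top .
\end{equation}
Hence each row of $\Omega^A$ has at most $d_M+1$ non-zero entries. The row of a terminal node $j$ is $\sigma_j^{-2}u_j^\top$, whose off-diagonal support is $\pa(j)$.

\subsection{Frequentist Approaches}\label{sec:freq}

\citet{ghoshal} learn a linear BN by repeatedly locating a terminal node from the diagonal of $\Omega^A$ and reading its parents from its row. This reduces the problem to entrywise estimation of $\Omega^A$.

For penalized likelihood, the standard tool is the primal--dual witness argument of \citet{ravikumar}, refined by \citet{graczyk}. One solves the problem restricted to the true support, locates the solution by Brouwer's theorem, and certifies it by convex duality. \citet{fan} apply the fixed-point step to the oracle estimator in their study of folded concave penalties. \citet{lohw} remove the incoherence condition by using a non-convex penalty. They observe that a spectral norm constraint makes the loss strongly convex, and they require this curvature to outweigh the concavity of the penalty. In another line of work, \citet{kim} and \citet{kwon} show that an oracle estimator is the global optimum of a SCAD-penalized criterion when there are fewer parameters than observations.

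Our proof borrows the fixed-point map of \citet{ravikumar}, the observation of \citet{lohw}, and the idea of a coordinatewise comparison from \citet{kim}.

\subsection{Bayesian Approach to Undirected Graphical Models}

The BAGUS prior of \citet{gan} is supported on $\{0\prec\Theta\preceq B_0I\}$. Its density has an exponential factor of rate $\tau>0$ for each diagonal entry, and a factor
\[
\pi(t)=\frac{\eta}{2\nu_1}e^{-|t|/\nu_1}+\frac{1-\eta}{2\nu_0}e^{-|t|/\nu_0},\qquad \nu_1>\nu_0>0,\quad 0<\eta<1,
\]
for each entry above the diagonal. Put $\rho(t)=-n^{-1}\log\{\pi(t)/\pi(0)\}$. The posterior mode $\widehat\Omega^A$ for the variables $X_A$ minimizes
\begin{equation}\label{eq:F}
F_A(\Theta)=\tr(\widehat\Sigma_{AA}\Theta)-\log\det\Theta+\frac{2\tau}{n}\tr\Theta+\sum_{j\ne k}\rho(\Theta_{jk})
\quad\text{over } 0\prec\Theta\preceq B_0I .
\end{equation}
Let $\lambda_i=1/(n\nu_i)$, and define $q$ and $\phi$ on $\mathbb R$ by
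\[
\log\frac{q(t)}{1-q(t)}=\log\frac{\nu_0\eta}{\nu_1(1-\eta)}+n(\lambda_0-\lambda_1)t,
\qquad
\phi(t)=\lambda_1q(t)+\lambda_0\{1-q(t)\}.
\]
An entry equal to $t$ has inclusion probability $q(|t|)$, and $\rho'(t)=\operatorname{sign}(t)\,\phi(|t|)$ for $t\neq0$. The slope $\phi$ is decreasing and takes values in $(0,\lambda_0)$. Since $q$ is a logistic curve, $\phi$ is convex where $q\ge1/2$, and in particular where $\phi\le\lambda_0/2$.

\section{Algorithm}\label{sec:alg}

The algorithm of \citet{hwang} takes a threshold $T\in(0,1)$, starts from $A=V$, and repeats the following steps until one node remains.
\begin{enumerate}
\item Compute $\widehat\Omega^A$ from \eqref{eq:F}.
\item Choose $j\in A$ with the smallest $\widehat\Omega^A_{jj}$.
\item Record an edge $k\to j$ for each $k\in A\setminus\{j\}$ with $q(|\widehat\Omega^A_{jk}|)\ge T$, and delete $j$ from $A$.
\end{enumerate}
The recorded edges form the estimate $\widehat G$.

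\section{Theoretical Results}\label{sec:theory}

This section states the assumptions and the consistency theorem. The assumptions concern only the sets that the algorithm may visit. Given $\tau_{\min}>0$, call $j\in A$ a \emph{candidate} in $A$ if $\Omega^A_{jj}\le\min_k\Omega^A_{kk}+\tau_{\min}$. Let $\mathcal A$ consist of $V$ and the non-empty sets reached from it by deleting one candidate at a time.

\begin{assumption}[Dependency]\label{a:eig}
The smallest eigenvalue of $\Sigma$ is at least $k_1>0$.
\end{assumption}

\begin{assumption}[Minimum Gap]\label{a:gap}
For $A\in\mathcal A$, every candidate in $A$ is terminal in $A$.
\end{assumption}

\begin{assumption}[Minimum Signal]\label{a:sig}
For $A\in\mathcal A$, the non-zero off-diagonal entries of $\Omega^A$ exceed $\theta_{\min}>0$ in absolute value.
\end{assumption}

By Assumption~\ref{a:gap}, every $A\in\mathcal A$ is ancestral. Thus $d$, the largest number of non-zero entries in a row of any $\Omega^A$ with $A\in\mathcal A$, is at most $d_M+1$.

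Let $\mathcal S_A$ be the space of symmetric matrices that vanish wherever $\Omega^A$ does, and let $P_A$ set the entries in those positions to zero. Let $M_\Gamma$ be any number such that
\begin{equation}\label{eq:MG}
\|\Delta\|_\infty\le M_\Gamma\,\|P_A(\Sigma_{AA}\Delta\Sigma_{AA})\|_\infty
\qquad\text{for all } A\in\mathcal A,\ \Delta\in\mathcal S_A .
\end{equation}
One choice is the constant $|||\{(\Sigma_{AA}\otimes\Sigma_{AA})_{SS}\}^{-1}|||_\infty$ of \citet{ravikumar}, with $S$ the support of $\Omega^A$, maximized over $A\in\mathcal A$.

\begin{assumption}\label{a:norm}
$M_\Sigma<M_1$ and $M_\Gamma<M_2$ for constants $M_1$ and $M_2$.
\end{assumption}

\begin{theorem}[Consistency]\label{thm}
Let a linear BN satisfy Assumptions~\ref{a:eig}--\ref{a:norm}. For $C_1,C_3>0$ put
\[
\delta=\frac{2(C_1+C_3)M_\Gamma}{d},\qquad
C_4=C_1+M_\Sigma^2\,d\delta+\tfrac32M_\Sigma^3(d\delta)^2,\qquad
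\theta=\theta_{\min}-\delta,\qquad b=\lambda_0B_0^2 .
\]
Suppose that
\begin{equation}\label{eq:old}
\begin{gathered}
C_1+C_3<\frac1{4M_\Gamma}\min\Big\{\tau_{\min},\frac{2}{3M_\Gamma M_\Sigma^3}\Big\},\\
\tau\le\frac{C_3n}{2d},\qquad B_0>\frac1{k_1}+d\delta,\qquad q(0)<T<q(\theta),
\end{gathered}
\end{equation}
and that the prior satisfies
\begin{equation}\label{eq:new}
\phi(b)\ge\frac{C_4}{d},\qquad \phi(\theta-b)\le\frac{C_3}{d}.
\end{equation}
Then $\widehat G=G$ whenever $\|\widehat\Sigma-\Sigma\|_\infty\le C_1/d$. Consequently:
\begin{itemize}
\item in the sub-Gaussian case,
\[
\Pr(\widehat G=G)\ge1-2p^2\exp\Big(-\frac{C_1^2}{33\,s_{\max}^4\Sigma_{\max}^2}\,\frac{n}{(d_M+1)^2}\Big);
\]
\item in the $4m$-th bounded-moment case, with $C_m\ge1$ depending only on $m$,
\[
\Pr(\widehat G=G)\ge1-p^2\,\frac{2^{2m}\Sigma_{\max}^{2m}C_m(K_{\max}+1)}{C_1^{2m}}\,\frac{(d_M+1)^{2m}}{n^m}.
\]
\end{itemize}
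\end{theorem}

The error level $\delta$ and the constant $C_4$ are those of \citet{hwang}, and \eqref{eq:old} retains part of their hypotheses. Condition~\eqref{eq:new} is the correction. It asks that the penalty be steep enough near zero to remove noise, and flat enough at the size of the signals to cause little bias. The proof is in Appendix~\ref{app:thm}.

\subsection{Illustration of the Assumptions and Hyper-Parameters}

We first check that suitable hyper-parameters exist for every model that satisfies the assumptions.

\begin{corollary}\label{cor}
Under Assumptions~\ref{a:eig}--\ref{a:norm} there is $c>0$, depending only on $(k_1,\tau_{\min},\theta_{\min},M_1,M_2)$, such that for every $n$ the bounds of Theorem~\ref{thm} hold with $C_1=c$, $T=1/2$ and a suitable prior. Thus $n=\Omega(d_M^2\log p)$ and $n=\Omega(d_M^2p^{2/m})$ samples suffice in the two cases.
\end{corollary}

\begin{proof}
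Take
\[
C_1=C_3=c,\qquad B_0=\frac2{k_1},\qquad \lambda_0=\frac{2C_4}{d},\qquad \lambda_1=\frac{\tau}{n}=\frac{c}{2p},
\]
and choose $\eta$ so that $q(\theta/2)=1/2$. Both $d\delta$ and $db$ are $O(c)$, so for small $c$ we have \eqref{eq:old} and $4b\le\theta$. Then $q(b)<1/2$, which gives $\phi(b)>\lambda_0/2=C_4/d$. We may assume $n\ge(k_1d/c)^2$, since otherwise both lower bounds are negative. Using $\theta-b\ge\theta/2+b$, $\lambda_0-\lambda_1\ge\lambda_0/2$, $e^{-x}\le1/x$ and $C_4>c$, we get
\[
\phi(\theta-b)\le\lambda_1+\lambda_0e^{-n\lambda_0b/2}\le\frac{c}{2p}+\frac{k_1^2d}{4nC_4}\le\frac cd .\qedhere
\]
\end{proof}

As an example, consider the chain $X_{j+1}=\beta X_j+\epsilon_{j+1}$ of \citet{hwang}, with $0<|\beta|<1$ and common error variance $\sigma^2$. By \eqref{eq:omega}, Assumptions~\ref{a:eig}--\ref{a:sig} hold with $k_1=\sigma^2/(1+|\beta|)^2$, any $\tau_{\min}<\beta^2/\sigma^2$ and any $\theta_{\min}<|\beta|/\sigma^2$. Also $M_\Sigma\le\sigma^2/(1-|\beta|)^2$.

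To bound $M_\Gamma$, recall that a tridiagonal $\Theta\succ0$ with inverse $W$ equals $\sum_e(W_{ee})^{-1}-\sum_j(W_{jj})^{-1}$. Here $e$ runs over consecutive pairs, $j$ runs over interior nodes, and blocks are padded with zeros \citep[Chapter~5]{lauritzen}. Differentiating at $\Omega^A$ along $\Delta\in\mathcal S_A$ gives
\[
\Delta=\sum_e(\Sigma_{ee})^{-1}H_{ee}(\Sigma_{ee})^{-1}-\sum_j\Sigma_{jj}^{-2}H_{jj},\qquad H=P_A(\Sigma_{AA}\Delta\Sigma_{AA}).
\]
Each entry involves at most two pairs and one node, so $M_\Gamma=5/k_1^2$ is valid for every $p$.

\section{Comparison to Existing Results}\label{sec:comp}

\subsection{The Original Statement}\label{sec:statement}

In our notation, the theorem of \citet{hwang} assumes \eqref{eq:old} with three further terms, $2\theta_{\min}d$, $k_1^2$ and $2/(3M_\Sigma)$, in the minimum. In place of \eqref{eq:new} it assumes, for some $\epsilon_1>0$ and $C_2>C_3$,
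\begin{equation}\label{eq:printed}
\begin{gathered}
C_3\epsilon_1\le\frac{k_1^2p}{2},\qquad
\lambda_1=\frac{C_3}{(1+\epsilon_1)p},\qquad
\frac{C_4}{p}<\lambda_0<\frac{2}{B_0^2},\qquad
\tau\le\frac{C_3n}{2p},\\
\frac{\nu_1^2(1-\eta)}{\nu_0^2\eta}\le\epsilon_1\exp\Big\{2(C_2-C_3)M_{\Gamma_{\min}}(C_4-C_3)\frac n{p^2}\Big\},
\end{gathered}
\end{equation}
where $M_{\Gamma_{\min}}>0$ is defined like $M_\Gamma$, with a minimum over the iterations. These conditions make $\phi$ small at large arguments, as the second half of \eqref{eq:new} does. They do not make $\phi$ large on any fixed interval near zero, and this omission is fatal.

\begin{proposition}\label{prop:false}
There are a Gaussian linear BN on three nodes and hyper-parameters with $\eta=T=1/2$ that satisfy all hypotheses of the theorem of \citet{hwang} for all large $n$, with fixed constants, and for which $\Pr(\widehat G=G)\to0$.
\end{proposition}

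The printed lower bounds tend to $1$ in this example. It has $p=d$, so replacing $p$ by $d$ in \eqref{eq:printed} would not repair the statement. Its proof is in Appendix~\ref{app:false}. The replacement \eqref{eq:new} entails $\theta_{\min}>\delta+2b$, where the original asks only for $\theta_{\min}>\delta$. By Corollary~\ref{cor}, this does not affect the rates.

The other differences are as follows.
\begin{enumerate}
\item \emph{The constant $M_\Gamma$.} \citet{hwang} define it through $(\Omega\otimes\Omega)_{SS}$. This follows \citet{gan}, who write that matrix as $\Gamma^{-1}_{SS}$ with $\Gamma=\Sigma\otimes\Sigma$. The fixed-point argument needs $(\Gamma_{SS})^{-1}$, which in general differs from $(\Gamma^{-1})_{SS}$. We use the former, as \citet{ravikumar} do, and we take the maximum over the iterations everywhere, including in the range of $T$.

\item \emph{The minimum signal.} The original assumption is worded for an edge set, but its proof applies the bound to every non-zero entry of $\Omega^A$. Assumption~\ref{a:sig} says so explicitly.

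\item \emph{The ordering.} The original assumptions refer to a topological ordering, which need not be unique. The original proof uses one ordering in which the last node of each initial segment has the smallest diagonal entry, by more than $\tau_{\min}$. Then Assumption~\ref{a:gap} holds, and $\mathcal A$ consists of those segments. Assumption~\ref{a:gap} also holds if the printed gap between a node and its ancestors is required for every ordering, since each non-terminal node of an ancestral set has a terminal descendant in it.

\item \emph{Misprints.} The original has ``arg max'' for the minimum in \eqref{eq:F}. Its sub-Gaussian bound has $128(1+4s_{\max}^2)$ where the lemma it quotes from \citet{ravikumar} has $128(1+4s_{\max}^2)^2$. Our $33s_{\max}^4$ is always smaller than the latter, and smaller than the former if $s_{\max}^2\le15$. Our factors $2p^2$ and $p^2$ replace $4p^2$.
\end{enumerate}

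\subsection{The Proofs}

The original proof bounds the first two derivatives of the penalty and then appeals to Theorem~A in the supplement of \citet{gan}. That theory identifies a constructed solution with the posterior mode through the claim that \eqref{eq:F} is strictly convex when $\lambda_0B_0^2<2$. The proof of this claim (Theorem~1 in the arXiv version) uses $|\phi'|\le(\lambda_0-\lambda_1)/4$. In fact
\[
\phi'=-n(\lambda_0-\lambda_1)^2q(1-q),
\]
so a factor $n(\lambda_0-\lambda_1)$ is missing. For the priors in Corollary~\ref{cor} the concavity grows like $n/d^2$, so the argument of \citet{lohw} does not cover them either.

The proof below avoids the issue, because it compares the objective with its value at a single point. It has no restricted optimization problem, no dual certificate, no bound on $\phi'$ and no separate uniqueness argument. An exact identity for the inverse replaces the Neumann series of \citet{ravikumar}. The only outside results used are Brouwer's theorem and the inequalities of Bernstein and Marcinkiewicz--Zygmund.

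\section{Summary}\label{sec:sum}

With a corrected prior, the algorithm of \citet{hwang} attains the sample sizes claimed for it, and the proof reduces to a fixed point and a scalar inequality. Like the original, Theorem~\ref{thm} concerns the exact posterior mode and makes no claim about the output of an EM iteration.

We do not know whether the same rates hold if Assumption~\ref{a:norm} bounds only $(\Omega\otimes\Omega)_{SS}$ and $\Sigma$, or if Assumption~\ref{a:sig} is imposed only on the directed edges. The present proof covers neither of these literal readings.

\appendix

\section{Proof of Theorem~\ref{thm}}\label{app:thm}

The hypotheses of the theorem are in force in this appendix and the next. Taking $\Delta=e_je_j^\top$ in \eqref{eq:MG} gives $1\le M_\Gamma\Sigma_{\max}^2\le M_\Gamma M_\Sigma^2$. With \eqref{eq:old}, this yields
\begin{equation}\label{eq:num}
C_4>2C_3,\qquad 2\delta<\tau_{\min},\qquad d\delta<\frac1{3M_\Gamma M_\Sigma^3}\le\frac1{3M_\Sigma}.
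\end{equation}
Since $\phi$ decreases, \eqref{eq:new} then gives $\theta>2b>0$.

\begin{lemma}[A Stationary Point]\label{lem:fix}
Let $A\in\mathcal A$ and $\|\widehat\Sigma-\Sigma\|_\infty\le C_1/d$. There is $\widetilde\Theta\in\mathcal S_A$ with $0\prec\widetilde\Theta\preceq B_0I$ and $\|\widetilde\Theta-\Omega^A\|_\infty\le\delta$ such that $D=\widehat\Sigma_{AA}+(2\tau/n)I-\widetilde\Theta^{-1}$ has zero diagonal and, for $j\ne k$,
\[
D_{jk}=-\rho'(\widetilde\Theta_{jk})\ \text{ if }\Omega^A_{jk}\ne0,
\qquad
|D_{jk}|\le C_4/d\ \text{ if }\Omega^A_{jk}=0 .
\]
\end{lemma}

\begin{lemma}[A Scalar Inequality]\label{lem:scalar}
Suppose that either $a=0$ and $|g|\le C_4/d$, or $|a|\ge\theta$ and $g=-\rho'(a)$. Then
\[
h(t):=g(t-a)+\frac{(t-a)^2}{2B_0^2}+\rho(t)-\rho(a)>0\qquad\text{for all }t\ne a .
\]
\end{lemma}

Assume $\|\widehat\Sigma-\Sigma\|_\infty\le C_1/d$, fix $A\in\mathcal A$, and take $\widetilde\Theta$ and $D$ from Lemma~\ref{lem:fix}. The feasible set of \eqref{eq:F} is convex. At each of its points $\Theta$, the second derivative of $-\log\det$ in a symmetric direction $H$ is $\|\Theta^{-1/2}H\Theta^{-1/2}\|_F^2\ge\|H\|_F^2/B_0^2$. So for any feasible $\Theta=\widetilde\Theta+H$, Taylor's theorem gives
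\[
F_A(\Theta)-F_A(\widetilde\Theta)\ \ge\ \sum_j\frac{H_{jj}^2}{2B_0^2}
+\sum_{j\ne k}\Big\{D_{jk}H_{jk}+\frac{H_{jk}^2}{2B_0^2}+\rho(\Theta_{jk})-\rho(\widetilde\Theta_{jk})\Big\}.
\]
For $j\neq k$, we have $\widetilde\Theta_{jk}=0$ if $\Omega^A_{jk}=0$, and $|\widetilde\Theta_{jk}|>\theta$ otherwise, by Assumption~\ref{a:sig}. Hence Lemma~\ref{lem:scalar} applies to every term in braces, and the right side is positive unless $H=0$. Therefore $\widetilde\Theta$ is the unique minimizer $\widehat\Omega^A$.

Suppose now that the algorithm has reached a set $A\in\mathcal A$, as it has at the start. The node $j$ that it chooses satisfies
\[
\Omega^A_{jj}\le\widehat\Omega^A_{jj}+\delta\le\widehat\Omega^A_{kk}+\delta\le\Omega^A_{kk}+2\delta\qquad\text{for all }k\in A .
\]
By \eqref{eq:num}, $j$ is a candidate, so it is terminal and $A\setminus\{j\}\in\mathcal A$. Since $q(0)<T<q(\theta)$, the edge $k\to j$ is recorded exactly when $\Omega^A_{jk}\ne0$. By \eqref{eq:omega}, this means $k\in\pa(j)$. The last remaining node forms an ancestral set and has no parents. Thus $\widehat G=G$.

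\begin{lemma}[Sample Covariance]\label{lem:conc}
Let $\zeta=C_1/d$. For all $j,k\in V$, the probability that $|\widehat\Sigma_{jk}-\Sigma_{jk}|>\zeta$ is at most
\[
2\exp\Big(-\frac{n\zeta^2}{33\,s_{\max}^4\Sigma_{\max}^2}\Big)
\qquad\text{or}\qquad
\frac{2^{2m}\Sigma_{\max}^{2m}C_m(K_{\max}+1)}{n^m\zeta^{2m}}
\]
in the sub-Gaussian or the bounded-moment case, respectively.
\end{lemma}

A union bound over the $p^2$ entries, with $d\le d_M+1$, completes the proof. \qed

\section{Proofs of Lemmas}

\subsection{Proof of Lemma~\ref{lem:fix}}

We drop $A$ from the notation. The bounds $k_1I\preceq\Sigma\preceq M_\Sigma I$ and $|||\Sigma|||_\infty\le M_\Sigma$ pass to principal submatrices. Let $\mathcal B=\{\Delta\in\mathcal S:\|\Delta\|_\infty\le\delta\}$. For $\Delta\in\mathcal B$ we have $\|\Delta\|_2\le d\delta$, so \eqref{eq:num} and \eqref{eq:old} give
\[
\frac{2}{3M_\Sigma}I\preceq\Omega+\Delta\preceq B_0I .
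\]
The inverse $W=(\Omega+\Delta)^{-1}$ satisfies $W=\Sigma-\Sigma\Delta W=\Sigma-W\Delta\Sigma$. Substituting one identity into the other,
\begin{equation}\label{eq:res}
W=\Sigma-\Sigma\Delta\Sigma+R,\qquad R=\Sigma(\Delta W\Delta)\Sigma .
\end{equation}
Each column of $\Delta$ has squared length at most $d\delta^2$, so $\|\Delta W\Delta\|_\infty\le\|W\|_2\,d\delta^2$. Hence, by \eqref{eq:num},
\begin{equation}\label{eq:R}
\|R\|_\infty\le\tfrac32M_\Sigma^3\,d\delta^2\le\frac{\delta}{2M_\Gamma}.
\end{equation}

Let $Z\in\mathcal S$ have diagonal entries $2\tau/n$, and entries $\rho'(\Omega_{jk}+\Delta_{jk})$ where $j\ne k$ and $\Omega_{jk}\ne0$. In those positions $|\Omega_{jk}+\Delta_{jk}|>\theta>0$. Thus $Z$ is continuous in $\Delta$, and $\|Z\|_\infty\le C_3/d$ by \eqref{eq:old} and \eqref{eq:new}.

By \eqref{eq:MG}, the linear map $L(\Delta)=P(\Sigma\Delta\Sigma)$ is invertible on $\mathcal S$, and the continuous map
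\[
\Psi(\Delta)=L^{-1}P\big(\Sigma-\widehat\Sigma-Z+R\big)
\quad\text{satisfies}\quad
\|\Psi(\Delta)\|_\infty\le M_\Gamma\Big(\frac{C_1+C_3}{d}+\frac{\delta}{2M_\Gamma}\Big)=\delta .
\]
So $\Psi$ maps the compact convex set $\mathcal B$ into itself, and by Brouwer's theorem it has a fixed point $\Delta$. Put $\widetilde\Theta=\Omega+\Delta$. By \eqref{eq:res}, the fixed-point equation reads $P(\widehat\Sigma-W+Z)=0$, which gives the stated values of $D$ on the support of $\Omega$. Off the support, \eqref{eq:res} and \eqref{eq:R} give
\[
|D_{jk}|=|\widehat\Sigma_{jk}-W_{jk}|\le\frac{C_1}{d}+M_\Sigma^2\delta+\tfrac32M_\Sigma^3\,d\delta^2=\frac{C_4}{d},
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:scalar}}

The function $h$ is continuous, $h(a)=0$, and for $t\ne0$
\[
h'(t)=g+\rho'(t)+\frac{\lambda_0}{b}(t-a).
\]
It suffices to show that $h'(t)$ has the sign of $t-a$ for $t\notin\{0,a\}$.

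Let $a=0$, and by symmetry let $t>0$. The last two terms are positive, and one of them is at least $|g|$. Indeed, $\phi(t)\ge\phi(b)\ge|g|$ if $t\le b$, and $\lambda_0t/b>\lambda_0>\phi(b)\ge|g|$ if $t>b$.

In the other case, by symmetry let $a\ge\theta$, so that $g=-\phi(a)$. For $t<0$ all three terms are negative. For $t>0$ with $t\ne a$, it is enough to show that
\[
\frac{|\phi(t)-\phi(a)|}{|t-a|}<\frac{\lambda_0}{b}.
\]
This holds for $t\le a-b$, because $0<\phi<\lambda_0$. Moreover $\phi(a-b)\le C_3/d<C_4/(2d)<\lambda_0/2$, so $\phi$ is convex and decreasing on $[a-b,\infty)$. The quotient at any $t>a-b$ is therefore at most its value at $t=a-b$. \qed

\subsection{Proof of Lemma~\ref{lem:conc}}

The entry $\widehat\Sigma_{jk}$ is the mean $\bar Y$ of $n$ independent copies of $Y=X_jX_k$.

In the sub-Gaussian case, put $w=s_{\max}^2\Sigma_{\max}$. Integrating $\Pr(|X_j|>x)\le2e^{-x^2/(2w)}$ gives $\E X_j^{2r}\le2\,r!\,(2w)^r$, and by Cauchy--Schwarz the same bound holds for $\E|Y|^r$. Bernstein's inequality \citep[Theorem~2.10 and Corollary~2.11]{blm} states that if $\E|Y|^r\le\frac12r!\,v\kappa^{r-2}$ for all integers $r\ge2$, then
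\[
\Pr(|\bar Y-\E Y|>\zeta)\le2\exp\Big(-\frac{n\zeta^2}{2(v+\kappa\zeta)}\Big).
\]
Here $v=16w^2$ and $\kappa=2w$. Since $M_\Gamma\Sigma_{\max}^2\ge1$ and $s_{\max}^2\ge1$, condition~\eqref{eq:old} gives $\zeta<1/(6M_\Gamma^2M_\Sigma^3)\le\Sigma_{\max}/6\le w/6$. Hence $2(v+\kappa\zeta)\le33w^2$.

In the bounded-moment case, the Marcinkiewicz--Zygmund inequality \citep[Section~10.3]{chow} and Jensen's inequality give $\E(\bar Y-\E Y)^{2m}\le C_mn^{-m}\,\E(Y-\E Y)^{2m}$. By convexity and Cauchy--Schwarz,
\[
\E(Y-\E Y)^{2m}\le2^{2m}\{\E Y^{2m}+(\E Y)^{2m}\}\le2^{2m}(K_{\max}+1)\Sigma_{\max}^{2m}.
\]
Markov's inequality finishes the proof. \qed

\section{Proof of Proposition~\ref{prop:false}}\label{app:false}

Take the chain $1\to2\to3$ with unit weights and Gaussian errors of variances $1,2,4$. Then
\[
\Sigma=\begin{pmatrix}1&1&1\\1&3&3\\1&3&7\end{pmatrix},\qquad
\Omega^V=\frac14\begin{pmatrix}6&-2&0\\-2&3&-1\\0&-1&1\end{pmatrix},\qquad
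\Omega^{\{1,2\}}=\frac12\begin{pmatrix}3&-1\\-1&1\end{pmatrix}.
\]
The ordering is unique, $p=d=3$, and $\sigma_j^{-2}$ drops by at least $1/4$ along each edge. So the model assumptions hold, both as printed and as stated here, with $k_1=1/2$ and $\tau_{\min}=\theta_{\min}=1/5$. Choose
\[
C_1=C_3=c,\quad C_2=2c,\quad \epsilon_1=1,\quad \lambda_1=c/6,\quad \lambda_0=C_4,\quad \tau=1,\quad B_0=3,\quad \eta=T=1/2 .
\]
Under either definition of $M_\Gamma$, we have $\delta\to0$ and $C_4\to0$ as $c\to0$. Hence the hypotheses that do not involve $n$ hold for a small fixed $c$. Since $C_4>c$, the ratio $\nu_1/\nu_0$ is a constant greater than $1$, so $q(0)<1/2$. As $n\to\infty$, the bounds on $\tau$ and the exponential in \eqref{eq:printed} diverge, and $q(t)\to1$ for each $t>0$. The remaining hypotheses therefore hold for all large $n$.

We have $0\le\rho(t)-\lambda_1|t|\le-n^{-1}\log q(0)$ for all $t$, and $q(0)$ does not depend on $n$. So, almost surely, $F_V$ converges uniformly on the feasible set to
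\[
F^*(\Theta)=\tr(\Sigma\Theta)-\log\det\Theta+\lambda_1\sum_{j\ne k}|\Theta_{jk}| .
\]
Let $W$ be $\Sigma$ with $\lambda_1$ subtracted from every off-diagonal entry, and let $\Theta^*=W^{-1}$. For small $c$, continuity shows that $0\prec\Theta^*\prec3I$ and that $\Theta^*_{12},\Theta^*_{23}<0$. Also
\[
\Theta^*_{13}=\frac{W_{12}W_{23}-W_{13}W_{22}}{\det W}=-\frac{\lambda_1(1-\lambda_1)}{\det W}<0 .
\]
All off-diagonal entries being negative, the gradient of $F^*$ vanishes at $\Theta^*$. Since $F^*$ is strongly convex on the feasible set, the minimizers of $F_V$ converge almost surely to $\Theta^*$.

All three inclusion probabilities thus tend to $1$. Whichever node is deleted first eventually receives two parents, but no node of $G$ has two. Hence $\Pr(\widehat G=G)\to0$. \qed

\medskip
The limit $F^*$ is the graphical lasso objective. That it can select a wrong graph even from the exact covariance matrix was observed by \citet{meinshausen}.

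\end{document}
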